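# Linear Convergence of COMET, One Step at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Mahalanobis metric can be learned without projections by changing one row and column of a positive definite (PD) matrix at each step. Atzmon, Shalit and Chechik (2015) gave a high-probability linear convergence bound for such a method, dense COMET. Their proof combines a Hessian estimate, an expected separable overapproximation, and an external theorem on nonuniform coordinate sampling.

Here we derive the same bound from one estimate on a function of a single variable and one chain of inequalities. The argument needs no second derivatives and no external convergence theorem. It also covers steps shortened by the PD constraint, and removes a factor of the dimension from the barrier's smoothness constant.

The original proof takes for granted that its steps fit inside the PD cone. We prove that they do whenever the barrier's shift is small enough. A $2\times2$ example shows that without such a premise the bound can fail for every step-size rule.

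**Keywords:** Metric learning, Block-coordinate descent, Linear convergence, Positive definite matrix

## 1. Introduction

Learning a similarity measure from ranked triplets leads to a convex problem over PD matrices. Since projecting onto this cone is expensive, dense COMET (Atzmon et al., 2015) never leaves it. The method draws a feature, takes a gradient step on the corresponding row and column, and limits the step so that the matrix stays PD.

These row-column blocks overlap, because entry $(i,j)$ belongs to both feature $i$ and feature $j$. The original analysis deals with the overlap in three stages. It bounds the $d^2\times d^2$ Hessian of the barrier. It then builds an expected separable overapproximation (ESO) from the probabilities of updating each entry. Finally, it invokes a theorem of Richtárik and Takáč (2013), whose proof works in several weighted norms.

This paper replaces all three stages. A step gains an amount proportional to the squared gradient on its block, and counting an entry twice can only increase the sum of these gains. It is therefore enough that the blocks *cover* the matrix. The gain of a single step follows from a one-line identity for a difference of inverses. The complete proof is Appendix A. The other appendices examine its hypotheses and constants, and the proof does not depend on them.

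## 2. Related work

The closest work is Appendix D of Atzmon et al. (2015), together with Theorem 3 of Richtárik and Takáč (2013). We know of no other proof of the COMET bound. Row-column updates for semidefinite programs appear earlier in Wen et al. (2009).

Our strategy is classical. Comparing both the gain of a step and the optimality gap with the squared gradient goes back to Polyak (1963). Nesterov (2012) used this comparison for random disjoint blocks. We follow the short presentation of Karimi et al. (2016), who treat single coordinates in an unconstrained problem.

Overlapping subspaces were studied by Frongillo and Reid (2015) and by Chen et al. (2020). The latter analyze unconstrained problems through stable decompositions, with probabilities proportional to the smoothness constants. Our covering inequality is the simplest case of such a decomposition. Yang et al. (2026) give an abstract framework with variable steps, in which remaining in the feasible set is an assumption. Applying these frameworks to COMET would still require an estimate like our Lemma 2, after which a few lines finish the proof without them.

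Two further ideas come from inverse covariance estimation. Guillot et al. (2012) control the gradient of $\log\det$ with the same inverse identity that we use. Hsieh et al. (2013) bound eigenvalues on a level set, as we do in Appendix B.

## 3. The learning setup

We work with symmetric $d\times d$ matrices, using the Frobenius inner product and norm. Write $B_{[i]}$ for the matrix that agrees with $B$ on row $i$ and column $i$ and is zero elsewhere.

For each training triplet $(\mathbf q_\tau,\mathbf p_\tau^+,\mathbf p_\tau^-)$, put

$$\mathbf r_\tau=\mathbf p_\tau^--\mathbf p_\tau^+,\qquad A_\tau=\tfrac12(\mathbf q_\tau\mathbf r_\tau^{\mathsf T}+\mathbf r_\tau\mathbf q_\tau^{\mathsf T}).$$

The loss is either the squared hinge $\ell(z)=[1+z]_+^2$ or the log-loss $\ell(z)=\log(1+e^z)$. Both are convex and nonnegative. The derivative $\ell'$ is $c$-Lipschitz, with $c=2$ and $c=1/4$ respectively.

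Fix $\alpha\ge0$ and $\beta,\kappa>0$, and write $X=W+\kappa I$. The objective in the COMET theorem and its gradient are

$$\tilde L(W)=\sum_\tau\ell(\langle A_\tau,X\rangle)-\alpha\log\det X+\frac\beta2\|X\|^2, \tag{1}$$

$$\nabla\tilde L(W)=\sum_\tau\ell'(\langle A_\tau,X\rangle)A_\tau-\alpha X^{-1}+\beta X. \tag{2}$$

Let $\tilde L^*=\inf_{W\succ0}\tilde L(W)$, and let $\beta^*\ge\beta$ be the strong convexity parameter of $\tilde L$ on the PD cone. We use the constants

$$M_i^1=c\sum_\tau\|(A_\tau)_{[i]}\|^2,\qquad M^1=\max_iM_i^1,\qquad M_i=M_i^1+\frac{\alpha}{\kappa^2}+\beta. \tag{3}$$

## 4. A direct analysis of block-coordinate descent: Dense COMET

Fix sampling probabilities $p_1,\dots,p_d>0$ and set $\Lambda=\max_i1/p_i$. Let $\eta_{s,i}$ be the step size that the method would use at time $s$ if it drew feature $i$. It may depend on all earlier draws, and only the step for the feature actually drawn has to be computed. As in the original analysis, steps are at most $1/M_i$.

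**Algorithm 1** Dense COMET (Atzmon et al., 2015) applied to $\tilde L$

Start from $W^0=I$. For $s=0,1,2,\dots$:

1. Draw $i$ with probability $p_i$, independently of the past.
2. Compute $G_{[i]}$, where $G=\nabla\tilde L(W^s)$.
3. Choose $\eta_{s,i}\in[0,1/M_i]$ with $W^s-\eta_{s,i}G_{[i]}\succ0$.
4. Set $W^{s+1}=W^s-\eta_{s,i}G_{[i]}$.

The original implementation checks the condition in line 3 with a Schur complement. The way it is checked plays no role here.

**Convergence rate.** A step on feature $i$ lowers the objective by at least $\frac12\eta_{s,i}\|G_{[i]}\|^2$. Since the blocks cover $G$, the expected gain is at least $\frac12\min_i(p_i\eta_{s,i})\|G\|^2$. Strong convexity bounds $\|G\|^2$ below by $2\beta^*$ times the optimality gap. Steps of size at least $1/M$ therefore shrink the expected gap by a factor $1-\beta^*/(\Lambda M)$. Theorem 1 in Appendix A makes this precise.

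### 4.1 Which step sizes the bound requires

The printed statement of the COMET theorem does not specify step sizes. Its proof writes $\eta_i\le1/M_i$, but then applies a theorem in which the steps *equal* the reciprocals of the smoothness constants. Those steps are at least $1/M$, where

$$M=M^1+\frac{\alpha d}{\kappa^2}+\beta. \tag{4}$$

Some lower bound is necessary, since steps of size zero make no progress. Theorem 1(b) gives the original bound for all steps between $1/M$ and $1/M_i$. Theorem 1(a) holds with no lower bound at all.

The original proof relies on the barrier to keep its steps inside the cone. However, the shifted barrier in Eq. (1) is finite on the boundary of the cone. Appendix B shows that for $\alpha>0$ this reliance is justified on every dataset once $\kappa$ is small enough. It also gives an instance where no rule that keeps the iterates PD approaches $\tilde L^*$. Thus the step-size condition, implicit in the original, cannot be dropped.

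## 5. Summary

The COMET bound follows from a descent estimate along one line, the fact that rows and columns cover a matrix, and strong convexity. Arguing directly removes the Hessian, the ESO, the weighted norms and the external theorem. It also allows shortened steps and improves the barrier constant from $\alpha d/\kappa^2$ to $\alpha/\kappa^2$.

## Appendix A. Convergence proof

**Theorem 1** *Let $W^t$ be the iterates of Algorithm 1, let $\delta_t=\tilde L(W^t)-\tilde L^*$, and let $\epsilon,\rho>0$.*

*(a) Put $\theta_s=\min_ip_i\eta_{s,i}$ and $\Theta_t=\sum_{s<t}\theta_s$. For each $t$, with probability at least $1-\rho$,*

$$\delta_t\le e^{-\beta^*\Theta_t}\,\delta_0/\rho.$$

*(b) In particular, suppose the step sizes are at least $1/M$, with $M$ as in Eq. (4). Then*

$$t>\frac{\Lambda(M^1+\alpha d/\kappa^2+\beta)}{\beta^*}\log\frac{\tilde L(W^0)-\tilde L^*}{\epsilon\rho}
\quad\Longrightarrow\quad
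\mathrm{Prob}\big(\tilde L(W^t)-\tilde L^*\le\epsilon\big)\ge1-\rho.$$

The proof rests on one lemma.

**Lemma 2 (Gain of one step)** *Let $W\succ0$, $G=\nabla\tilde L(W)$ and $0\le\eta\le1/M_i$. If $W-\eta G_{[i]}\succeq0$, then*

$$\tilde L(W-\eta G_{[i]})\le\tilde L(W)-\frac\eta2\|G_{[i]}\|^2.$$

**Proof** Put $H=-G_{[i]}$. For $0\le u\le\eta$, let $g(u)=\tilde L(W+uH)$ and $X_u=W+uH+\kappa I$. Then $g'(0)=-\|H\|^2$. Since the cone is convex, $X_u\succeq\kappa I$, so $X_u^{-1}$ has spectral norm at most $1/\kappa$. Hence

$$\|X_0^{-1}-X_u^{-1}\|=\|uX_0^{-1}HX_u^{-1}\|\le u\|H\|/\kappa^2.$$

Eq. (2) and the Lipschitz property of $\ell'$ now give

$$g'(u)-g'(0)\le u\Big(c\sum_\tau\langle A_\tau,H\rangle^2+\frac\alpha{\kappa^2}\|H\|^2+\beta\|H\|^2\Big)\le uM_i\|H\|^2.$$

The last step is Cauchy–Schwarz applied to $\langle A_\tau,H\rangle=\langle(A_\tau)_{[i]},H\rangle$. Integrating over $[0,\eta]$,

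$$g(\eta)-g(0)\le-\eta\big(1-\tfrac12\eta M_i\big)\|H\|^2\le-\frac\eta2\|H\|^2. \qquad\blacksquare$$

**Proof [Theorem 1]** Condition on the first $s$ draws, and write $\mathbb E_s$ for the conditional expectation. Let $W=W^s$ and $G=\nabla\tilde L(W)$. For every $V\succ0$, strong convexity and completing the square give

$$\tilde L(W)-\tilde L(V)\le\langle G,W-V\rangle-\frac{\beta^*}2\|W-V\|^2\le\frac{\|G\|^2}{2\beta^*}.$$

Thus $\|G\|^2\ge2\beta^*\delta_s$. By Lemma 2, and because every entry of $G$ lies in some block,

$$\delta_s-\mathbb E_s\delta_{s+1}\;\ge\;\frac12\sum_ip_i\eta_{s,i}\|G_{[i]}\|^2\;\ge\;\frac{\theta_s}2\|G\|^2\;\ge\;\beta^*\theta_s\delta_s. \tag{5}$$

So $\mathbb E_s\delta_{s+1}\le e^{-\beta^*\theta_s}\delta_s$. The first $s$ draws determine $\Theta_{s+1}$, and induction yields $\mathbb E[e^{\beta^*\Theta_t}\delta_t]\le\delta_0$. As $\delta_t\ge0$, Markov's inequality proves (a). (If $\delta_0=0$, then $\delta_t=0$ almost surely.)

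In case (b) we have $\Theta_t\ge t/(\Lambda M)$, so the bound in (a) is at most $\epsilon$ for the stated $t$. $\blacksquare$

**Remark.** The last line works for any $M$ such that the steps are at least $1/M$. With steps $1/M_i$, it gives (b) with $\alpha/\kappa^2$ in place of $\alpha d/\kappa^2$. Moreover, Eq. (5) uses only the gain of each step. The theorem therefore still holds if each step is replaced by any PD update that lowers $\tilde L$ at least as much, such as a longer step found by line search.

## Appendix B. When the steps fit inside the PD cone

Let $\phi(x)=\frac\beta2x^2-\alpha\log x$. The last two terms of Eq. (1) equal $\sum_j\phi(\lambda_j)$, where $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $X$.

**Proposition 3 (Small shifts)** *Let $\alpha>0$ and $\phi_*=\min_{x>0}\phi(x)$. Suppose that*

$$\tilde L(I)<\phi(\kappa)+(d-1)\phi_*. \tag{6}$$

*Then at every iterate of Algorithm 1, all steps in $[0,1/M_i]$ keep the matrix PD. In particular, Theorem 1(b) applies to the fixed steps $1/M_i$, and to the fixed step $1/M$. For given data, $\alpha$ and $\beta$, Eq. (6) holds for all sufficiently small $\kappa$.*

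**Proof** If $V\succeq0$ is singular, then $V+\kappa I$ has the eigenvalue $\kappa$. The losses are nonnegative, so Eq. (6) gives $\tilde L(V)>\tilde L(I)$.

By Lemma 2, every iterate $W$ satisfies $\tilde L(W)\le\tilde L(I)$. Suppose $W-uG_{[i]}$ fails to be PD for some $u\in[0,1/M_i]$, and take the least such $u$. That matrix is singular and positive semidefinite, yet by Lemma 2 its objective is at most $\tilde L(I)$. This is a contradiction.

Finally, as $\kappa\downarrow0$, the left side of Eq. (6) stays bounded while $\phi(\kappa)\to\infty$. $\blacksquare$

**Proposition 4 (A premise is necessary)** *There is an instance with $d=2$, unit-norm samples and $\alpha=\beta=\kappa=1$ with the following property. Every sequence of PD matrices obtained from $W^0=I$ by row-column gradient steps, of any nonnegative sizes and in any order, satisfies $\tilde L(W^t)-\tilde L^*>10$ for all $t$.*

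**Proof** Use the log-loss and $300$ copies of the triplet $(\mathbf e_1,\mathbf e_2,-\mathbf e_2)$. Then

$$\tilde L(W)=300\log(1+e^{-2W_{12}})-\log\det X+\tfrac12\|X\|^2.$$

For $W\succ0$ we have $X\succ I\succ X^{-1}$, so the diagonal gradient entries $X_{jj}-(X^{-1})_{jj}$ are positive. The diagonal entries of $W^t$ therefore never exceed $1$, and positive definiteness forces $W^t_{12}<1$. Since $\phi>0$ for these parameters,

$$\tilde L(W^t)>300\log(1+e^{-2})>36.$$

On the other hand, the PD matrix $V=\begin{pmatrix}3&2\\2&3\end{pmatrix}$ satisfies

$$\tilde L(V)=300\log(1+e^{-4})-\log12+20<26. \qquad\blacksquare$$

## Appendix C. Bounding the data constant

The original theorem describes $M^1$ only as depending on the norm of the data. For the choice in Eq. (3), each triplet satisfies

$$\|A_{[i]}\|^2\le2\|A\mathbf e_i\|^2=\tfrac12\|r_i\mathbf q+q_i\mathbf r\|^2\le\tfrac12(\|\mathbf q\|^2+\|\mathbf r\|^2)(q_i^2+r_i^2).$$

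Put $S_i=\sum_\tau(q_{\tau i}^2+r_{\tau i}^2)$. For unit-norm samples, this gives $M_i^1\le\frac58S_i$ for the log-loss and $M_i^1\le5S_i$ for the squared hinge.

Lemma 2 of Atzmon et al. (2015) states the value $2S_i$ for both losses. For the squared hinge this can be too small. The triplet $(\mathbf e_1,\mathbf e_2,-\mathbf e_2)$ has $2S_1=2$, while its loss $[1-2W_{12}]_+^2$ has curvature $4$ at $I$ along the unit off-diagonal direction.

Nothing is lost by our choice. Any constant that gives a valid quadratic upper bound for the data term on block $i$ may replace $M_i^1$. Indeed, writing that bound from $X_0$ to $X_u$ and from $X_u$ to $X_0$, and adding the two, gives the estimate on the data term used in our Lemma 2.
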